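# Monotone Boolean autoencoders and the Shannon bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Boolean autoencoders whose encoder and decoder are both monotone, that is, computable without negations. We prove that on independent, identically distributed bits this restriction is asymptotically free. Monotone autoencoders attain Shannon's distortion-rate function at every rate, and at every rate above the entropy they reconstruct almost all inputs exactly. In particular, almost all of a biased hypercube embeds, as a partial order, into a hypercube whose dimension is asymptotic to its entropy. The distortion result extends to ordered alphabets and to real data with squared error. In the worst case the picture is reversed: with $n$ inputs and $p$ hidden units, the optimal distortion is exactly $\lceil (n-p)/2\rceil$. Furthermore, no monotone encoder is optimal for two different biases.

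**Keywords** Autoencoders · Monotone Boolean functions · Rate-distortion theory · Order embeddings

**Mathematics Subject Classification** 68T07 · 94A34 · 06A07

## 1 Introduction

A Boolean autoencoder maps $n$ input bits to $p<n$ hidden bits and back to $n$ output bits, with the goal of keeping the output close to the input. Baldi [4] showed that the unrestricted problem amounts to clustering on the hypercube. He proposed studying the autoencoders obtained by requiring the two maps to be linear over GF(2), made of threshold gates, or monotone. The monotone class is named in [4, Sect. 8.1] but not analyzed. Here we ask: *how much distortion does an autoencoder incur by having no negations?*

There are reasons to expect a substantial loss. An optimal encoder assigns each input to its nearest centroid, which is far from a monotone operation. The usual way of removing negations is to carry each bit together with its complement. This doubles the hidden layer and requires complemented inputs, which are not available. Finally, the comparable restriction to linear encoders is known to be costly [3,18].

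We show that for independent, identically distributed bits there is asymptotically no loss on average. We also determine the loss in the worst case exactly.

## 2 The monotone autoencoder problem

### 2.1 Definitions

As in [4], $\mathbb H^n=\{0,1\}^n$, the encoder is $B:\mathbb H^n\to\mathbb H^p$, the decoder is $A:\mathbb H^p\to\mathbb H^n$, and $\Delta$ is the Hamming distance. Vectors are ordered coordinatewise, and binary vectors are identified with subsets of $[n]=\{1,\dots,n\}$. The autoencoder is *monotone* if both $A$ and $B$ preserve the order on their entire domains.

An input has *bias* $q$ if its bits are independent and equal to 1 with probability $q$. For such an input let
$$E_q(A,B)=\tfrac1n\,\mathbf E\,\Delta(x,AB(x)).$$
Thus $E_{1/2}$ is the normalized error of [4] when the training set is the whole hypercube.

The binary entropy $H$ is measured in bits. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats, and $\mathrm{kl}(u\|v)$ is the relative entropy of two Bernoulli laws. "With high probability" means with probability tending to 1 as $n\to\infty$.

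### 2.2 Known results

For $0\le R\le H(q)$, define $D_q(R)\in[0,\min(q,1-q)]$ by
$$H(q)-H(D_q(R))=R.$$
By Shannon's theorem [7, Chap. 10], the least value of $E_q$ over unrestricted autoencoders with $p=\lfloor Rn\rfloor$ tends to $D_q(R)$. Moreover, $E_q\ge D_q(R)$ whenever the entropy of $B(x)$ is at most $Rn$ bits.

For linear encoders and $q\le1/2$, the limit is instead the straight line $q(1-R/H(q))$. This is due to Ancheta [3] for $q=1/2$ and to Wu [18] in general.

The closest results we know for monotone maps concern sparse inputs. Alon and Hod [2] construct monotone injections from the sets of size at most $k$ into $O(k\log(n/k))$ bits. This is optimal up to a constant factor, and the decoder is unrestricted. Superimposed codes [10] and Bloom filters [6] are monotone autoencoders, with OR gates in the encoder and AND gates in the decoder. At constant bias, however, fewer than $n$ OR gates cannot give exact reconstruction with high probability, whatever the decoder [1]. Replica calculations for decoders with monotonic transfer functions [12] concern a different model, with signed weights and an unrestricted encoder.

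If all inputs have the same weight, the problem is easy. Any map on an antichain extends to a monotone map, and the hidden vectors can be placed in a middle layer. But a single weight has probability $O(n^{-1/2})$, and the difficulty is to be consistent across weights.

### 2.3 Main theorem

**Theorem 1 (Monotone Boolean autoencoder)** *Let $0<q<1$.*

**(1) Average distortion.** *If $0<R<H(q)$, the minimum of $E_q$ over monotone autoencoders with $p=\lfloor Rn\rfloor$ tends to $D_q(R)$.*

**(2) Exact reconstruction.** *If $R>H(q)$, there are monotone autoencoders with $p\le Rn$ such that $AB(x)=x$ with high probability for inputs of bias $q$.*

**(3) Worst case.** *For $1\le p\le n$, the minimum of $\max_x\Delta(x,AB(x))$ over monotone autoencoders is $\lceil(n-p)/2\rceil$. It is the same if only $B$ is required to be monotone.*

**(4) Generalization.** *Let $q<q'<1$ and $0<R<\min(H(q),H(q'))$. There is an $\epsilon>0$, independent of $n$, such that every autoencoder with $B$ monotone and $p\le Rn$ satisfies $E_q\ge D_q(R)+\epsilon$ or $E_{q'}\ge D_{q'}(R)+\epsilon$.*

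For example, take fair bits and $p=n/2$. Unrestricted autoencoders can make about $0.110n$ errors on average and, using covering codes, on every input. Linear autoencoders make at least $n/4$ errors on average. For monotone autoencoders, the optimum is about $0.110n$ on average and $n/4$ in the worst case.

Parts (1) and (2) are the main results and are proved in Sects. 3 and 4. Parts (3) and (4) are short applications of classical tools and are proved in Sect. 5.

## 3 Average distortion

### 3.1 Ordered alphabets

We prove a more general statement. Let the input alphabet $\mathbb F$ and the output alphabet $\mathbb F'$ be finite totally ordered sets. Let $x_1,\dots,x_n$ be independent with a common law $\mu>0$ on $\mathbb F$. Let $\Delta(x,y)=\sum_i\delta(x_i,y_i)$, where $\delta$ satisfies the *Monge condition*
$$\delta(a,b)+\delta(a',b')\le\delta(a,b')+\delta(a',b)\qquad(a\le a',\ b\le b').\tag{1}$$
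The Hamming distance on $\{0,1\}$ and the squared error both satisfy (1).

For a channel $W(b|a)$ with input law $\mu$, write $I(W)$ for its mutual information and $\delta(W)$ for its expected distortion. Shannon's bound is
$$D(R)=\min\{\delta(W):I(W)\le R\ln2\}.$$

**Theorem 2 (Ordered alphabets)** *For all $R>0$ and $\epsilon>0$, there are monotone maps $B:\mathbb F^n\to\mathbb H^p$ and $A:\mathbb H^p\to\mathbb F'^n$, with $p=\lfloor Rn\rfloor$, such that $\Delta(x,AB(x))\le(D(R)+2\epsilon)n$ with high probability.*

Since $\Delta/n$ is bounded, Theorem 2 and Shannon's converse imply Theorem 1(1).

In the Boolean case the idea is as follows. The circuits apply random rules in stages. A rule says: if $x$ is unusually dense on $S$, mark the positions in $S$ and turn on the hidden units in $T$. The decoder identifies the rules that fired and outputs 1 on the marked positions.

Such a scheme wastes rate when $S$ meets positions already marked, or when $T$ meets units already on. Forbidding these overlaps would require negations. Instead we *require* overlaps larger than chance would produce, which is a monotone condition. On the input side the decoder can check the overlap itself, so it costs no information. On the hidden side we require exactly the overlap that a spurious rule would typically have. With these choices the waste disappears.

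Several ingredients have precedents. Random monotone terms appear in [17], compression in many low-rate stages in [13], and the storage of a rule by turning on a set of units in [6,10]. Choosing a codeword to agree with cells already set is the principle of write-once memories [15] and of the Bloom filters of [11].

### 3.2 Preliminary lemmas

The first lemma is the standard Gibbs form of an optimal test channel.

**Lemma 1** *There is a channel $W$ with $I(W)<R\ln2$ and $\delta(W)\le D(R)+\epsilon$ that has the following property. After unused outputs are deleted and the others are renamed $0<1<\dots<s$, all entries of $W$ are positive, and $W(b|a)/W(b'|a)$ is nonincreasing in $a$ whenever $b<b'$.*

*Proof* The function $I^*(D)=\min\{I(W):\delta(W)\le D\}$ is convex, nonincreasing, and eventually zero. Hence at $D=D(R)+\epsilon$ it is less than $R\ln2$ and has a finite subgradient $-\beta\le0$. A channel $W$ attaining $I^*(D)$ therefore minimizes $I+\beta\delta$.

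Let $\omega$ be the output law of $W$. Every channel $W'$ satisfies $I(W')\le\sum_a\mu(a)\mathrm{KL}(W'(\cdot|a)\|\omega)$, with equality for $W'=W$. Thus $W$ also minimizes this sum plus $\beta\delta(W')$. This forces $W(b|a)\propto\omega(b)e^{-\beta\delta(a,b)}$ for each $a$. Now apply (1). ∎

If $s=0$, a constant decoder proves Theorem 2, so assume $s\ge1$. Define
$$\phi(\zeta)=\ln\frac{1-\zeta}{1/2-\zeta}\qquad(0\le\zeta<1/2).$$
This function is increasing, and direct integration gives
$$\int_0^{1/2}\phi(\zeta)\,d\zeta=\ln2.\tag{2}$$
In the construction, $\phi(\zeta)$ is the information stored by turning on one more hidden unit when a fraction $\zeta$ is already on. Equation (2) then says that each hidden unit carries a full bit.

The next lemma splits $W$ into small stages and allots hidden capacity to each stage.

**Lemma 2** *There are an integer $L$, labels $s\ge b_1\ge\dots\ge b_L\ge1$, positive nondecreasing functions $g_1,\dots,g_L$ on $\mathbb F$, and numbers $0=\zeta_1<\dots<\zeta_{L+1}<1/2$ with the following properties. Put*
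$$\pi_t(a)=\mu(a)e^{-\sum_{u<t}g_u(a)},\qquad \bar g_t=\frac{\sum_a\pi_t(a)g_t(a)}{\sum_a\pi_t(a)},\qquad c_t=\sum_a\pi_t(a)g_t(a)\ln\frac{g_t(a)}{\bar g_t},$$
*where $a$ ranges over $\mathbb F$. Then:*

*(a) $\sum_{t:b_t=b}(\pi_t(a)-\pi_{t+1}(a))=\mu(a)W(b|a)$ for $b\ge1$, and $\pi_{L+1}(a)=\mu(a)W(0|a)$.*

*(b) $c_t<R\,(\zeta_{t+1}-\zeta_t)\,\phi(\zeta_t)$ for every $t\le L$.*

*Proof* For $0\le v<s+1$, put
$$w(v,a)=W(s-\lfloor v\rfloor\,|\,a),\qquad\sigma(v,a)=\int_v^{s+1}w(u,a)\,du.$$
Let $\bar w(v)$ and $\bar\sigma(v)$ be their averages under $\mu$. On $[0,s)$, the function $\gamma=w/\sigma=-\partial_v\ln\sigma$ is bounded above and away from zero, and it is Lipschitz between consecutive integers. It is nondecreasing in $a$ by Lemma 1, because
$$\frac1{\gamma(v,a)}=\int_v^{s+1}\frac{w(u,a)}{w(v,a)}\,du.$$

For a large integer $M$, take
$$L=sM,\qquad v_t=\frac{t-1}M,\qquad b_t=s-\lfloor v_t\rfloor,\qquad g_t(a)=\int_{v_t}^{v_{t+1}}\gamma(v,a)\,dv.$$
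Then $\pi_t(a)=\mu(a)\sigma(v_t,a)$, which gives (a).

Uniformly in $t$, we have $g_t(a)=\gamma(v_t,a)/M+O(M^{-2})$. Hence $c_t=O(1/M)$, and $c_t\ge0$ by Jensen's inequality. As $M\to\infty$,
$$\sum_tc_t\to\int_0^s\sum_a\mu\,w\ln\frac w{\bar w}\,dv+\int_0^s\Big(-\sum_a\mu\,w\ln\frac\sigma{\bar\sigma}\Big)dv.$$
The first integral is the contribution of the outputs $b\ge1$ to $I(W)$. The second integrand is the derivative of $\sum_a\mu\,\sigma\ln(\sigma/\bar\sigma)$. This function vanishes at $v=0$, and at $v=s$ it equals the contribution of the output $0$. Therefore $\sum_tc_t\to I(W)$.

Choose $\eta>0$ with $(1+\eta)I(W)+\eta<R\ln2$, and define the $\zeta_t$ successively by
$$R\int_{\zeta_t}^{\zeta_{t+1}}\phi=(1+\eta)c_t+\eta/L.$$
By (2), for large $M$ these numbers exist and stay below a constant less than $1/2$. Their increments are $O(1/M)$. For large $M$ it follows that $\phi\le(1+\eta)\phi(\zeta_t)$ on each interval $[\zeta_t,\zeta_{t+1}]$, which gives (b). ∎

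Let $\nu$ be a law on a finite totally ordered set. A word of length $k$ *dominates* $\nu$ if, for every $a$, at least $k\sum_{a'\ge a}\nu(a')$ of its letters are $\ge a$. Increasing a letter preserves domination.

For a word with independent letters of law $\pi'$, let $P(\pi')$ be the probability that it dominates $\nu$. Let $m(\pi')$ be its expected vector of letter frequencies, conditional on domination.

**Lemma 3** *Suppose that $\pi$ and $\nu$ have the same support and that $\nu/\pi$ is nondecreasing on it. Let $\pi'$ and $\pi''$ have this support and tend to $\pi$ as $k\to\infty$.*

*(a) $P(\pi')=\exp(-k\,\mathrm{KL}(\nu\|\pi)+o(k))$ and $m(\pi')\to\nu$.*

*(b) If $\tau=k\|\pi'-\pi''\|_1\to0$, then $P(\pi'')/P(\pi')=1+O(\tau)$ and $m(\pi'')=m(\pi')+O(\tau)$.*

*Proof* Let $\nu'$ be the frequency vector of a dominating word with letters in the support. Since $\ln(\nu/\pi)$ is nondecreasing,
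$$\mathrm{KL}(\nu'\|\pi)=\mathrm{KL}(\nu'\|\nu)+\sum_a\nu'(a)\ln\frac{\nu(a)}{\pi(a)}\ \ge\ \mathrm{KL}(\nu'\|\nu)+\mathrm{KL}(\nu\|\pi).$$
Rounding the upper tails of $\nu$ up to multiples of $1/k$ gives a dominating frequency vector within $O(1/k)$ of $\nu$. There are polynomially many frequency vectors. Under $\pi'$, each has probability $\exp(-k\,\mathrm{KL}(\nu'\|\pi)+o(k))$, uniformly in $\nu'$ [7, Chap. 11]. This gives the estimate for $P$. It also shows that frequency vectors bounded away from $\nu$ have exponentially small conditional probability, which proves (a).

For (b), the probability of each word changes by a factor $1+O(\tau)$. ∎

**Lemma 4** *Draw each member of a finite family of $k$-tuples an independent Poisson number of times, with total mean $N$. Let $\lambda_i$ be the total mean of the tuples containing $i$. Then $i$ is missed by all drawn tuples with probability $e^{-\lambda_i}$. The number of missed elements in any fixed set has variance at most $Nk^2$.*

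*Proof* The first claim is immediate. Let $\lambda_{ij}$ be the total mean of the tuples containing both $i$ and $j$. The events that $i$ and $j$ are missed have covariance $e^{-\lambda_i-\lambda_j+\lambda_{ij}}(1-e^{-\lambda_{ij}})\le\lambda_{ij}$, and $\sum_{i,j}\lambda_{ij}\le Nk^2$. ∎

### 3.3 The circuits

Fix the data of Lemma 2, which do not depend on $n$. Add to $\mathbb F$ a largest letter $\top$, meaning "marked". Put
$$\pi_t(\top)=1-\sum_{a\in\mathbb F}\pi_t(a),\qquad g_t(\top)=\max_{a\in\mathbb F}g_t(a).$$
On $\mathbb F\cup\{\top\}$, define the law $\nu_t=\pi_tg_t/G_t$, where $G_t$ is the normalizing constant. Set
$$\theta_t=\ln\frac{1-\zeta_t}{1-\zeta_{t+1}},\qquad\alpha_t=\frac{R\theta_t(1-\zeta_t)}{G_t(1-2\zeta_t)},\qquad\kappa_t=\frac{R\theta_t(1-\zeta_t)\phi(\zeta_t)-c_t}{G_t}.$$
Since $\theta_t(1-\zeta_t)\ge\zeta_{t+1}-\zeta_t$, Lemma 2(b) gives $\kappa_t>0$. Finally, let
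$$k=\Big\lceil\frac{2\ln n}{\min_t\kappa_t}\Big\rceil,\qquad l_t=\lceil\alpha_tk\rceil,\qquad N_t=\frac{G_tn}k.$$

Stage $t$ has a list of *rules*, which are pairs $(S,T)\in[n]^k\times[p]^{l_t}$. Entries of tuples are counted with multiplicity. The encoder and the decoder use the same lists.

**Encoder.** Start with $U_1=Z_1=\emptyset$. At stage $t$, the *class* of position $i$ is $\top$ if $i\in U_t$, and $x_i$ otherwise. A pair $(S,T)$ is *enabled* if:

1. the word of classes along $S$ dominates $\nu_t$; and
2. at least $2\zeta_tl_t$ entries of $T$ lie in $Z_t$.

Every enabled rule in the list *fires*. Obtain $U_{t+1}$ by adding to $U_t$ the entries of $S$ for all fired rules. Obtain $Z_{t+1}$ by adding to $Z_t$ the entries of $T$ for all fired rules. Put $B(x)=Z_{L+1}$.

**Decoder.** Given $h\subseteq[p]$, start with $V_1=\emptyset$. A rule $(S,T)$ of stage $t$ is *accepted* if:

1. at least $k\nu_t(\top)$ entries of $S$ lie in $V_t$; and
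2. all entries of $T$ lie in $h$.

Obtain $V_{t+1}$ by adding to $V_t$ the entries of $S$ for all accepted rules. Put
$$A(h)_i=\max\big(\{0\}\cup\{b_t:i\in V_{t+1}\}\big).$$

By induction on $t$, the sets $U_t$ and $Z_t$ are nondecreasing in $x$, and $V_t$ is nondecreasing in $h$. Hence $A$ and $B$ are monotone everywhere, for every choice of the lists.

**Choice of the lists.** Let $P_t$ and $m_t$ be the functions of Lemma 3 for $\nu_t$ and length $k$. Let $Q_t(\zeta)$ be the probability that $l_t$ independent bits of bias $\zeta$ contain at least $2\zeta_tl_t$ ones. Let $f_t(\zeta)$ be their expected fraction of zeros given this event.

Lemma 3 applies to the pair $\pi_t,\nu_t$. It also applies to the pair of Bernoulli laws with parameters $\zeta_t$ and $2\zeta_t$. At $t=1$, the letter $\top$ and the hidden letter $1$ are simply outside the supports.

Errors in the frequencies are multiplied by $k$ in the exponent, so the lists must be calibrated by an exact recursion. Starting from $\tilde\pi_1=\pi_1$ and $\tilde\zeta_1=0$, define the deterministic quantities
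$$\tilde\pi_{t+1}(a)=\tilde\pi_t(a)\exp\Big(-\frac{G_t\,m_t(\tilde\pi_t)(a)}{\tilde\pi_t(a)}\Big)\qquad(a\in\mathbb F),\tag{3}$$
$$1-\tilde\zeta_{t+1}=(1-\tilde\zeta_t)\exp\Big(-\frac{N_tl_t\,f_t(\tilde\zeta_t)}{p\,(1-\tilde\zeta_t)}\Big).\tag{4}$$
The remaining mass of $\tilde\pi_{t+1}$ is placed on $\top$.

By induction and Lemma 3(a), the exponents in (3) and (4) tend to $-g_t(a)$ and $-\theta_t$, respectively. Therefore
$$\tilde\pi_t\to\pi_t,\qquad\tilde\zeta_t\to\zeta_t\qquad(t\le L+1).\tag{5}$$
Place each pair $(S,T)$ in the list of stage $t$ an independent Poisson number of times, with mean
$$\rho_t=\frac{N_t}{n^k\,p^{l_t}\,P_t(\tilde\pi_t)\,Q_t(\tilde\zeta_t)}.$$

### 3.4 Proof of Theorem 2

Probabilities are taken over both $x$ and the lists. Write $u\approx u'$ if $|u-u'|\le n^{-1/2}(\ln n)^{O(1)}$.

**(1) The encoder follows the recursion.** Let $\hat\pi_t$ be the vector of class frequencies at stage $t$, and let $\hat\zeta_t=|Z_t|/p$. We claim that, with high probability,
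$$\hat\pi_t\approx\tilde\pi_t,\qquad\hat\zeta_t\approx\tilde\zeta_t\qquad(t\le L+1).\tag{6}$$
For $t=1$ this follows from Chebyshev's inequality.

Condition on $x$ and on the lists before stage $t$, and assume (6) at $t$. There are $n^kp^{l_t}P_t(\hat\pi_t)Q_t(\hat\zeta_t)$ enabled pairs. Since $k$ and $l_t$ are $O(\ln n)$, Lemma 3(b) shows that the mean number $N'$ of fired rules satisfies $N'/N_t\approx1$.

Choose an enabled pair uniformly. Given its word of classes, the entries of $S$ are independent and uniform within their classes. Hence a fixed position $i$ of class $a\in\mathbb F$ occurs in $S$ with probability
$$\frac{k\,m_t(\hat\pi_t)(a)}{n\,\hat\pi_t(a)}\,\big(1+O(k/n)\big).$$
Multiplying by $N'$ and using Lemma 3(b) again gives, in the notation of Lemma 4,
$$\lambda_i\approx \frac{G_t\,m_t(\tilde\pi_t)(a)}{\tilde\pi_t(a)}.$$
By Lemma 4 and (3), the conditional mean of $\hat\pi_{t+1}(a)$ is $\approx\tilde\pi_{t+1}(a)$. Its conditional variance is at most $N'k^2/n^2=O(\ln n/n)$.

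Likewise, a hidden unit outside $Z_t$ occurs in $T$ with probability
$$\frac{l_t\,f_t(\hat\zeta_t)}{p\,(1-\hat\zeta_t)}\,\big(1+O(l_t/p)\big).$$
By Lemma 4 and (4), $\hat\zeta_{t+1}$ has conditional mean $\approx\tilde\zeta_{t+1}$ and conditional variance $O(\ln n/n)$. Chebyshev's inequality now gives (6) at $t+1$. Since $L$ is constant, the claim follows.

**(2) The decoder accepts exactly the fired rules.** Reveal $x$ and then, stage by stage, the multiplicities of the enabled pairs only. This determines all the sets $U_t$ and $Z_t$. The multiplicities of the other pairs remain independent Poisson variables with means $\rho_t$. Assume that (6) holds.

Call a rule of stage $t$ *spurious* if it did not fire, at least $k\nu_t(\top)$ entries of $S$ lie in $U_t$, and all entries of $T$ lie in $Z_{L+1}$.

By (5) and (6), $|Z_{L+1}|\le p/2$ for large $n$. So at most a fraction $2^{-l_t}$ of the tuples $T$ qualify. Since $\nu_t(\top)\ge\pi_t(\top)$, Lemma 3(a) with two letters shows that the fraction of tuples $S$ that qualify is
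$$\exp\big(-k\,\mathrm{kl}(\nu_t(\top)\|\pi_t(\top))+o(k)\big).$$
Apply Lemma 3(a) also to the denominator of $\rho_t$. The expected number of spurious rules of stage $t$ is then at most
$$N_t\exp\Big(k\big[\mathrm{KL}(\nu_t\|\pi_t)-\mathrm{kl}(\nu_t(\top)\|\pi_t(\top))\big]-l_t\big[\ln2-\mathrm{kl}(2\zeta_t\|\zeta_t)\big]+o(k)\Big).\tag{7}$$

Because $(1-\nu_t(\top))/(1-\pi_t(\top))=\bar g_t/G_t$, the first bracket equals
$$\sum_{a\in\mathbb F}\nu_t(a)\ln\frac{g_t(a)}{\bar g_t}=\frac{c_t}{G_t}.$$
The second bracket equals
$$(1-2\zeta_t)\ln\frac{2(1-\zeta_t)}{1-2\zeta_t}=(1-2\zeta_t)\,\phi(\zeta_t).$$
By the definitions of $\alpha_t$, $\kappa_t$ and $k$, expression (7) is therefore
$$N_t\,e^{-k\kappa_t+o(k)}\le n^{-1+o(1)}.$$
So with high probability there are no spurious rules.

In that case $V_t=U_t$ for all $t$. Indeed, if $V_t=U_t$, then every fired rule of stage $t$ is accepted, and any other accepted rule would be spurious.

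**(3) Distortion.** Because the labels are nonincreasing, a position first marked at stage $t$ receives the output $b_t$. A position never marked receives $0$. The fraction of positions that have input $a$ and are first marked at stage $t$ is $\hat\pi_t(a)-\hat\pi_{t+1}(a)$.

By (5), (6) and Lemma 2(a), the fraction of positions with input $a$ and output $b$ is $\mu(a)W(b|a)+o(1)$. Hence, with high probability,
$$\Delta(x,AB(x))/n=\delta(W)+o(1)\le D(R)+2\epsilon.$$
For each $n$, fix lists whose failure probability over $x$ is at most the average. ∎

## 4 Exact reconstruction

Theorem 2 leaves a small fraction of wrong bits. Their positions are not a monotone function of $x$, so they cannot simply be appended to the hidden layer. Instead, we halve the error repeatedly at a summable cost.

*Proof of Theorem 1(2)* Put
$$\epsilon_j=2^{-j},\qquad k=\lceil\ln^4n\rceil,\qquad J=\lceil2\log_2\ln n\rceil.$$
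Then $\epsilon_jk\ge\frac12\ln^2n$ for $j\le J$.

We first record a counting bound. Suppose that $j\ge2$, $|x|\ge qn/2$ and $\Delta(x,y)\le\epsilon_j|x|$. The number of $S\in[n]^k$ with at most $2\epsilon_jk$ entries outside $y$ is at most
$$2^{kH(2\epsilon_j)}\big((1+\epsilon_j)|x|\big)^k(2/q)^{2\epsilon_jk}\le2^{Kj\epsilon_jk}\,|x|^k,\tag{8}$$
where $K$ depends only on $q$.

For $j_0\le j\le J$, let $d_j=j+2$ if $j<J$, and let $d_J=2\ln n$. Put
$$N_j=\frac{d_jqn}k,\qquad l_j=\lceil(K+1)j\epsilon_jk\rceil,\qquad p_j=\lceil4N_jl_j\rceil.$$
Then
$$\frac1n\sum_{j=j_0}^Jp_j=O\Big(\sum_{j\ge j_0}j^22^{-j}\Big)+O\Big(\frac{\ln\ln n}{\ln n}\Big).$$
Fix a constant $j_0\ge2$ such that this is less than $R-H(q)$ for large $n$.

**The circuits.** Theorem 2 at rate $H(q)$ gives a monotone autoencoder whose output $y_{j_0}$ satisfies $\Delta(x,y_{j_0})\le\epsilon_{j_0}|x|$ with high probability.

For each $j$, add a separate block of $p_j$ hidden units and an independent list of rules. Each pair $(S,T)\in[n]^k\times[p_j]^{l_j}$ occurs in the list an independent Poisson number of times, with mean $N_j/((qn)^kp_j^{l_j})$. A rule fires if all entries of $S$ lie in $x$, and it then turns on the units $T$ of block $j$.

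The decoder accepts a rule if all its units $T$ are on and at most $2\epsilon_jk$ entries of $S$ lie outside $y_j$. It defines $y_{j+1}$ as the set of entries of the accepted tuples $S$. Its final output is $y_{J+1}$. Both maps are monotone, and there are at most $Rn$ hidden units.

**Analysis.** Condition on an input with $\big||x|-qn\big|\le n^{2/3}$ and on the lists before $j$. Assume that $\Delta(x,y_j)\le\epsilon_j|x|$. The number of fired rules in list $j$ is Poisson with mean $N_j(|x|/qn)^k=(1+o(1))N_j$, and their tuples $S$ are uniform in $x^k$. The following three statements hold, except with probability $n^{-\omega(1)}$.

1. At most $2N_j$ rules fire, so at most half of block $j$ is on. This is a Poisson tail bound.
2. Every fired rule is accepted. By the Chernoff bound, the expected number of exceptions is at most $2N_je^{-\epsilon_jk/3}$.
3. No other rule is accepted. The unfired rules are independent of the fired ones. So by item 1 and (8), the expected number of exceptions is at most $2N_j2^{Kj\epsilon_jk-l_j}\le2N_j2^{-\epsilon_jk}$.

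Thus $y_{j+1}$ is the set of entries of the fired tuples, and it is contained in $x$. Each element of $x$ is missed by the fired tuples with probability $e^{-(1+o(1))d_j}$, uniformly in $j$.

For $j<J$, this probability is at most $2^{-j-2}=\epsilon_{j+1}/2$. By Lemma 4, the number of missed elements has variance at most $n(\ln n)^{O(1)}$. Hence $\Delta(x,y_{j+1})\le\epsilon_{j+1}|x|$, except with probability $n^{-1+o(1)}$.

For $j=J$, the expected number of missed elements is at most $n^{-1+o(1)}$.

Summing over the $O(\ln\ln n)$ blocks gives $y_{J+1}=x$ with high probability. The lists are fixed by averaging, as before. ∎

On the set $\{x:AB(x)=x\}$, monotonicity of both maps gives $x\le x'\iff B(x)\le B(x')$. Letting $R$ decrease slowly to $H(q)$ yields the following result.

**Theorem 3 (Order embedding)** *There is a subset of $\mathbb H^n$, of probability $1-o(1)$ under bias $q$, that is order-isomorphic to a subset of $\mathbb H^p$ with $p=(H(q)+o(1))n$.*

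The dimension is asymptotically optimal by counting. The subset cannot be taken to consist of all vectors of typical weight, because such a band admits no compression at all.

**Proposition 1** *Let $r=\lceil\sqrt{2n}\rceil\le w\le n-r$. If a monotone autoencoder reconstructs every vector with weight in $[w-r,w+r]$, then $p\ge n$.*

*Proof* We use Bassalygo's bound (see [8]): if none of $m$ sets is contained in the union of at most $r$ of the others, then the ground set has at least $\min\big(m,\binom{r+2}2\big)$ points.

Fix $x$ of weight $w$. The $n-w$ sets $B(x\cup\{i\})\setminus B(x)$, for $i\notin x$, have this property. Otherwise $B(x\cup\{i\})\le B(x\cup C)$ for some $C$ with $i\notin C$ and $|C|\le r$, and applying $A$ gives a contradiction. Since $\binom{r+2}2\ge n$, the vector $B(x)$ has at least $n-w$ zeros. Reversing all the orders shows that it has at least $w$ ones. ∎

## 5 The cost of monotonicity

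### 5.1 Worst case

We apply the Borsuk–Ulam argument for consensus halving [16] to the Lovász extension of $B$. The same combination is used for fair division of indivisible items in [9].

*Proof of Theorem 1(3)* For $z\in[0,1]^n$, put
$$z^{>t}=\{i:z_i>t\},\qquad\hat B(z)=\int_0^1B(z^{>t})\,dt\in\mathbb R^p.$$
The map $\hat B$ is continuous.

Given a unit vector $u\in\mathbb R^{p+1}$, cut $[0,n]$ into consecutive intervals of lengths $nu_1^2,\dots,nu_{p+1}^2$. Let $z_i(u)$ be the length of the part of $[i-1,i]$ covered by the intervals with $u_j>0$. Then $z(u)$ is continuous and $z(-u)=\mathbf 1-z(u)$. At least $n-p$ coordinates of $z(u)$ are 0 or 1.

By the Borsuk–Ulam theorem, some $z=z(u)$ satisfies $\hat B(z)=\hat B(\mathbf 1-z)$. Since $B$ is monotone, each coordinate of $t\mapsto B(z^{>t})$ is a nonincreasing function with values in $\{0,1\}$. Such a function is determined almost everywhere by its integral. The same holds for $\mathbf 1-z$. Hence, for some $t\in(0,1)$,
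$$B(z^{>t})=B\big((\mathbf 1-z)^{>t}\big).$$
These two inputs differ in at least $n-p$ positions. Any decoder makes at least $\lceil(n-p)/2\rceil$ errors on one of them.

Conversely, copy $p-1$ bits, and replace each of the other $n-p+1$ bits by their majority, with ties sent to 0. This autoencoder is monotone and makes at most $\lfloor(n-p+1)/2\rfloor=\lceil(n-p)/2\rceil$ errors. ∎

### 5.2 Generalization

*Proof of Theorem 1(4)* Let $m(u)$ be the probability that a given hidden unit is on under bias $u$. For every monotone Boolean function, the Moore–Shannon inequality [14,5] states that
$$u(1-u)\,m'(u)\ge m(u)(1-m(u)).$$
For a nonconstant unit, $\ln\frac m{1-m}$ therefore increases between $q$ and $q'$ by at least $\ell=\ln\frac{q'(1-q)}{q(1-q')}$. Its absolute value is at least $\ell/2$ at one of the two biases. So every unit, constant or not, satisfies
$$H(m(q))+H(m(q'))\le2-\kappa,\qquad\text{where }\kappa=1-H\Big(\frac1{1+e^{\ell/2}}\Big)>0.$$
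Summing over the units shows that, at one of the two biases, $B(x)$ has entropy at most $(1-\kappa/2)Rn$. Shannon's converse completes the proof, since $D_q$ and $D_{q'}$ are strictly decreasing. ∎

In contrast, an unrestricted autoencoder serves both biases with one extra hidden unit, which selects between two codes according to the weight of $x$.

### 5.3 Dependent bits

The independence of the bits in Theorem 1(1) cannot be dropped.

**Proposition 2** *Let $x$ consist of independent pairs of bits with law $\mu(01)=\mu(10)=3/8$ and $\mu(00)=\mu(11)=1/8$. At some rate, the distortion per bit of monotone autoencoders stays bounded away from Shannon's bound.*

*Proof* Put $\psi(01)=\psi(10)=5/8$ and $\psi(00)=\psi(11)=1/2$. For each output pair $b$, let $\xi_b$ be the law proportional to $\mu(a)2^{-\Delta(a,b)}/\psi(a)$. Its normalizing constant $\chi(b)$ is $1$ for $b\in\{01,10\}$ and $73/80$ otherwise.

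Let $W$ be a channel on pairs, with output law $\omega$, posteriors $W_b$, and expected Hamming distortion $\delta(W)$. Then
$$\Phi(W):=I(W)+\delta(W)\ln2=\sum_b\omega(b)\big[\mathrm{KL}(W_b\|\xi_b)-\ln\chi(b)\big]-\sum_a\mu(a)\ln\psi(a).$$
The first sum is nonnegative. It vanishes exactly when $\omega$ is supported on $\{01,10\}$ and $W_b=\xi_b$ on its support. The input marginal then forces $\omega(01)=\omega(10)=1/2$. So the unique minimizer of $\Phi$ is
$$W^*(b|a)=2^{-1-\Delta(a,b)}/\psi(a)\qquad(b\in\{01,10\}).$$
Under $W^*$, the first output bit is 1 with probability $4/5$ given $10$, but only $1/2$ given $11$.

Choose $R$ with $2R\ln2=I(W^*)$, so that Shannon's bound per pair is $\delta(W^*)$. Given a monotone autoencoder with $p\le Rn$, let $W$ be the channel from an input pair to the corresponding output pair, averaged over the $n/2$ pairs. The standard converse argument [7, Chap. 10] gives $I(W)\le I(W^*)$.

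By monotonicity and the independence of the pairs, the first output bit of $W$ is at least as likely to be 1 given $11$ as given $10$. The channels with this property form a compact set that does not contain $W^*$. Hence $\Phi(W)-\Phi(W^*)$ is bounded below by a positive constant, and so is $\delta(W)-\delta(W^*)$. ∎

## 6 Discussion and conclusion

### 6.1 Mixed autoencoders

Theorem 2 also covers the mixed autoencoders of [4], which have real inputs and outputs, a binary hidden layer, and squared error.

**Theorem 4 (Real data)** *For independent, identically distributed real inputs of finite variance, monotone maps $\mathbb R^n\to\mathbb H^{\lfloor Rn\rfloor}\to\mathbb R^n$ asymptotically attain the distortion-rate function $D(R)$ in mean squared error. For standard Gaussian inputs, this value is $2^{-2R}$.*

*Proof* Let $X$ have the input law and let $\eta>0$. Choose $Y$ with $I(X;Y)\le R\ln2$ and $\|X-Y\|_2\le\sqrt{D(R)}+\eta$. Choose nondecreasing functions $f$ and $f'$ with finite ranges such that $\|X-f(X)\|_2\le\eta$ and $\|Y-f'(Y)\|_2\le\eta$.

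By data processing, the source $f(X)$ with outputs in the range of $f'$ has Shannon bound at most $(\sqrt{D(R)}+3\eta)^2$. Apply Theorem 2 to this source, and precede the encoder by $f$ in each coordinate. For small $\epsilon$ and large $n$, the root mean squared error is at most $\sqrt{D(R)}+5\eta$. ∎

### 6.2 Threshold gate autoencoders

In the Boolean case, every test in Sect. 3.3 is built from AND gates, OR gates, and threshold gates with nonnegative weights. The expected number of rules in stage $t$ is $N_t/(P_tQ_t)=n^{O(1)}$. By Markov's inequality, the lists can be chosen to have polynomial size while still succeeding with high probability.

Thus, for every fixed $\epsilon$, networks of constant depth and polynomial size with purely excitatory connections come within $\epsilon$ of Shannon's bound. By Theorem 1(3) and (4), inhibitory connections become necessary if one network must be optimal on all inputs, or at two biases.

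### 6.3 Open questions

Several problems remain. They include: (1) the speed of convergence in Theorem 1(1), for which we give no estimate; (2) the monotone distortion-rate function for partially ordered alphabets, which can differ from Shannon's by Proposition 2; (3) whether the depth in Sect. 6.2 must grow as $\epsilon\to0$; and (4) whether the worst-case value $\lceil(n-p)/2\rceil$ persists when the encoder is a single layer of threshold gates with weights of both signs.

## References

1. Aldridge M.: Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Trans. Inf. Theory **65**(4), 2058–2061 (2019).
2. Alon N., Hod R.: Optimal monotone encodings. IEEE Trans. Inf. Theory **55**(3), 1343–1353 (2009).
3. Ancheta T.C.: Bounds and techniques for linear source coding (Ph.D. thesis abstract). IEEE Trans. Inf. Theory **24**(2), 276 (1978).
4. Baldi P.: Boolean autoencoders and hypercube clustering complexity. Des. Codes Cryptogr. **65**, 383–403 (2012).
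5. Birnbaum Z.W., Esary J.D., Saunders S.C.: Multi-component systems and structures and their reliability. Technometrics **3**(1), 55–77 (1961).
6. Bloom B.H.: Space/time trade-offs in hash coding with allowable errors. Commun. ACM **13**(7), 422–426 (1970).
7. Cover T.M., Thomas J.A.: Elements of information theory, 2nd edn. Wiley, Hoboken (2006).
8. D'yachkov A.G., Rykov V.V.: Bounds on the length of disjunctive codes. Probl. Peredachi Inf. **18**(3), 7–13 (1982).
9. Goldberg P.W., Hollender A., Igarashi A., Manurangsi P., Suksompong W.: Consensus halving for sets of items. arXiv:2007.06754 (2020).
10. Kautz W.H., Singleton R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory **10**(4), 363–377 (1964).
11. Lumetta S., Mitzenmacher M.: Using the power of two choices to improve Bloom filters. Internet Math. **4**(1), 17–33 (2007).
12. Mimura K., Okada M.: Statistical mechanics of lossy compression using multilayer perceptrons. arXiv:cond-mat/0508598 (2005).
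13. No A., Weissman T.: Rateless lossy compression via the extremes. IEEE Trans. Inf. Theory **62**(10), 5484–5495 (2016).
14. Moore E.F., Shannon C.E.: Reliable circuits using less reliable relays. J. Franklin Inst. **262**(3), 191–208 (1956).
15. Rivest R.L., Shamir A.: How to reuse a "write-once" memory. Inf. Control **55**, 1–19 (1982).
16. Simmons F.W., Su F.E.: Consensus-halving via theorems of Borsuk–Ulam and Tucker. Math. Soc. Sci. **45**(1), 15–25 (2003).
17. Talagrand M.: How much are increasing sets positively correlated? Combinatorica **16**(2), 243–258 (1996).
18. Wu Y.: Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey. arXiv:2608.22837 (2026).
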